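# Local Rules for Global MAP: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kohli and Shah showed that repeatedly re-optimizing a ball with a random center and a random radius finds a near optimal maximum a posteriori (MAP) assignment in any pair-wise Markov random field on a graph of polynomial growth. We give a short, self-contained proof that examines a single iteration. The idea is to thin the random ball, in the analysis only, until it contains each of the $n$ nodes with probability exactly $1/n$. Copying an optimal assignment onto the thinned ball closes a $1/n$ fraction of the optimality gap in expectation, up to a small boundary loss. The algorithm and its parameters are unchanged, and the conclusion is stronger: for relative error $2\varepsilon$ and failure probability $\delta$, the number of iterations drops from $O(\log(1/\delta)\,n\log n)$ to $\lceil 2n\ln(\min\{n,1/\varepsilon\}/\delta)\rceil$.

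## 1 Introduction

A Markov random field (MRF) describes a joint distribution through interactions along the edges of a graph. Finding its most likely assignment is NP-hard, and a common response is to improve an assignment a few variables at a time. Jung, Kohli and Shah [7] proved that one such rule, LOC-ALGO, comes arbitrarily close to the global optimum in nearly linear time, provided that balls in the graph grow polynomially. This paper gives a simpler proof of that theorem.

**Related Work.** The only earlier proof known to us is the original one [7], which analyzes a whole run of the algorithm. It waits until every node has been a center, and partitions the nodes by the time of their last update. A perturbation lemma for MRFs then charges the error to the edges between parts. An induction over metric spaces bounds the probability that an edge is charged, and Vizing's edge-coloring theorem compares the total charge with the optimum. Finally, the argument is repeated over several rounds to raise the success probability. The closely related papers [8, 2] treat algorithms that partition the graph explicitly, and use the same kind of induction.

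Our proof draws on several known ideas. Comparing a move with one that copies part of an optimal solution is standard in local search; see Boykov, Veksler and Zabih [3] and Kumar [10]. Gupta and Tardos [6] use such a comparison to bound the expected gain of one random move for metric labeling. Using a common random threshold to keep neighbors together comes from the rounding scheme of Kleinberg and Tardos [9]. Memoryless random radii go back to Linial and Saks [11] and Bartal [1]. The passage from expected gain to a tail bound is multiplicative drift [5, 4], which we use in the thresholded form of Richtárik and Takáč [12, Theorem 1]. Everything we need is proved below.

**Our Contribution.** The obstacle to analyzing a single iteration is that, on an irregular graph, the random ball covers some nodes much more often than others. Copying the optimum onto the whole ball therefore compares two assignments under a reweighted objective, and under those weights the optimum may be the worse of the two.

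We remove this obstacle by copying the optimum onto a random *subset* of the ball that covers all nodes equally often. The algorithm optimizes over the whole ball, so it does at least as well as this copy. Linearity of expectation then bounds its gain. The partition, the perturbation lemma, the induction over metric spaces, the edge coloring and the repeated rounds are all unnecessary.

**Organization.** Section 2 states the theorem and Section 3 recalls the algorithm. Section 4 gives the proof, apart from an elementary estimate for one random ball, which is in Appendix A. Section 5 concludes.

## 2 Main Results

**Definitions & Problem Statement.** Let $G=(V,E)$ be a graph with $n$ nodes and let $\Sigma$ be a finite alphabet. To treat nodes and edges together, let $F$ consist of the singletons $\{v\}$, $v\in V$, and the edges $\{v,w\}\in E$.

**Definition 1** (Pair-wise MRF)**.** *A pair-wise MRF on $G$ is a distribution on $\Sigma^V$ of the form*

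$$\Pr[\mathbf X=\mathbf x]\propto e^{H(\mathbf x)},\qquad H(\mathbf x)=\sum_{f\in F}h_f(\mathbf x),$$

*where each log-potential $h_f:\Sigma^V\to[0,\infty)$ depends only on the coordinates in $f$.*

Non-negativity is also the normalization of [7] (see footnote 2 and Appendix D there). It can always be arranged by adding constants to the $h_f$. A relative error bound needs some such convention, since shifting $H$ changes neither the MRF nor the algorithm.

Fix a MAP assignment $\mathbf x^*$, that is, a maximizer of $H$. Write

$$H^*=H(\mathbf x^*),\qquad \Delta(\mathbf x)=H^*-H(\mathbf x)\in[0,H^*].$$

**Graphs with Geometry.** Let $d$ be the shortest-path distance in $G$, and let $\mathbf B(v,r)=\{w: d(v,w)<r\}$.

**Definition 2** (Polynomial Growth)**.** *The graph $G$ has growth rate $\rho>0$ with constant $C$ if $|\mathbf B(v,r)|\le Cr^\rho$ for all nodes $v$ and integers $r\ge1$.*

Taking $r=1$ shows that $C\ge 1$.

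**Statement of Main Result.** For $\varepsilon\in(0,1)$, the parameters of [7] are

$$\varphi=\frac{\varepsilon}{5C2^\rho}\le\frac{\varepsilon}{5},\qquad K=\left\lfloor a\ln a+\frac4\varphi\ln\frac C\varphi+2\right\rfloor,\quad\text{where } a=\frac{8\rho}{\varphi}.$$

We have rounded $K$ because it serves as an integer radius. Since $a\ln a\ge-1$ and $C/\varphi\ge5$,

$$K\ge a\ln a\qquad\text{and}\qquad K\ge\frac4\varphi\ln\frac C\varphi\ge\frac4\varphi. \tag{1}$$

We use nothing else about $K$, so rounding up would serve equally well.

**Theorem 1.** *Consider a pair-wise MRF on an $n$-node graph of growth rate $\rho$ with constant $C$, and let $\varepsilon\in(0,1)$. Let $\mathbf x^t$ be the assignment held by* LOC-ALGO *after $t$ iterations, from any initial assignment. Then*

$$\Pr\big[H^*-H(\mathbf x^t)>2\varepsilon H^*\big]\le\min\{n,1/\varepsilon\}\,e^{-t/(2n)}. \tag{2}$$

*In particular, for $\delta\in(0,1)$ and $t\ge 2n\ln(\min\{n,1/\varepsilon\}/\delta)$,*

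$$\Pr\big[H^*-H(\mathbf x^t)\le2\varepsilon H^*\big]\ge1-\delta.$$

*Each iteration searches at most $|\Sigma|^{CK^\rho}$ assignments.*

This contains Theorem 1 of [7], which obtains the same accuracy with probability $1-\delta-1/\mathrm{poly}(n)$ after $O(\log(1/\delta)\,n\log n)$ iterations. Indeed, $2n\ln(n/\delta)\le 6\ln(1/\delta)\,n\ln n$ for $n\ge2$ and $\delta\le1/2$, so the implied constant is absolute. (For larger $\delta$, use $\delta=1/2$.) The cost of an iteration is the same as in [7], where it is also counted as the size of the exhaustive search.

## 3 Algorithm Description

The algorithm of [7] draws its radii from the truncated geometric distribution on $\{1,\dots,K\}$, given by

$$\Pr[Q\ge i]=(1-\varphi)^{i-1},\qquad 1\le i\le K. \tag{3}$$

> **LOC-ALGO.** Start from any $\mathbf x^0\in\Sigma^V$. For $t=0,1,2,\dots$, using fresh randomness each time:
>
> (a) Draw a uniform center $u\in V$ and an independent radius $Q$ with law (3). Put $\mathcal R=\mathbf B(u,Q)$.
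>
> (b) Let $\mathbf x^{t+1}$ be any maximizer of $H$ among the assignments that agree with $\mathbf x^t$ outside $\mathcal R$.

The current assignment is a candidate in step (b), so $\Delta(\mathbf x^t)$ never increases.

## 4 Proof of Theorem 1

The theorem rests on the following bound for one iteration.

**Lemma 1.** *If one iteration of* LOC-ALGO *takes a given assignment $\mathbf x$ to $\mathbf x'$, then*

$$\mathbb E[H(\mathbf x')]-H(\mathbf x)\ge\frac{\Delta(\mathbf x)-\varepsilon H^*}{n}.$$

We first deduce Theorem 1. We may assume $H^*>0$, as otherwise every assignment is optimal. Let $Y_t=\Delta(\mathbf x^t)$ if $\Delta(\mathbf x^t)>2\varepsilon H^*$, and let $Y_t=0$ otherwise. If $Y_t>0$, Lemma 1 shows that the next iteration gains at least $Y_t/(2n)$ in expectation. If $Y_t=0$, then $Y_{t+1}=0$ by monotonicity. Hence

$$\mathbb E[Y_{t+1}]\le\Big(1-\frac1{2n}\Big)\mathbb E[Y_t].$$

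Since $Y_0\le H^*$, Markov's inequality gives

$$\Pr[\Delta(\mathbf x^t)>2\varepsilon H^*]\le\frac{\mathbb E[Y_t]}{2\varepsilon H^*}\le\frac{e^{-t/(2n)}}{2\varepsilon}.$$

This proves (2) when $\varepsilon\ge1/n$.

When $\varepsilon<1/n$, the balls are so large that the algorithm solves the problem exactly. In this case $\varphi<1/(5n)$, so $K\ge n$ by (1), and $\Pr[Q\ge n]\ge1-n\varphi\ge1/2$ by (3). An iteration with center $v$ and $Q\ge n$ optimizes the whole connected component of $v$, which then stays optimal. A union bound over $v$ gives $\Pr[\Delta(\mathbf x^t)>0]\le n(1-\frac1{2n})^t$, and (2) follows again.

Finally, $|\mathcal R|\le CK^\rho$, so step (b) has at most $|\Sigma|^{CK^\rho}$ candidates. This proves Theorem 1. $\square$

**Proof of Lemma 1.** Let $p_v=\Pr[v\in\mathcal R]$. A ball contains its center, so $p_v\ge1/n$. The geometry enters through the next lemma, proved in Appendix A.

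**Lemma 2.** *If $v$ and $w$ are adjacent, then $\Pr[v\in\mathcal R,\ w\notin\mathcal R]\le2\varphi\,p_v$.*

*Thinning the ball.* Draw $\theta$ uniformly from $[0,1]$, independently of $\mathcal R$, and set

$$S=\Big\{v\in\mathcal R:\ \theta\le\frac1{np_v}\Big\}.$$

Since $np_v\ge1$, every node satisfies $\Pr[v\in S]=p_v\cdot\frac1{np_v}=\frac1n$.

Consider an edge $\{v,w\}$, labeled so that $p_v\ge p_w$. Whenever $v$ passes the threshold test, so does $w$. By Lemma 2,

$$\Pr[v\in S,\ w\notin S]=\frac{\Pr[v\in\mathcal R,\ w\notin\mathcal R]}{np_v}\le\frac{2\varphi}n.$$

Subtracting this probability from $\Pr[v\in S]$ gives the probability that $S$ contains both endpoints. Adding it to $\Pr[w\in S]$ gives the probability that $S$ contains at least one. Thus every $f\in F$, whether a singleton or an edge, satisfies

$$\Pr[f\subseteq S]\ge\frac{1-2\varphi}n,\qquad\Pr[f\cap S\ne\emptyset]\le\frac{1+2\varphi}n. \tag{4}$$

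*Copying the optimum.* Let $\mathbf y$ agree with $\mathbf x^*$ on $S$ and with $\mathbf x$ elsewhere. Since $S\subseteq\mathcal R$, it is a candidate in step (b), and so $H(\mathbf x')\ge H(\mathbf y)$. For every $f\in F$,

$$h_f(\mathbf y)-h_f(\mathbf x)\ \ge\ h_f(\mathbf x^*)\,\mathbf 1[f\subseteq S]-h_f(\mathbf x)\,\mathbf 1[f\cap S\neq\emptyset].$$

This is an equality if $f$ lies inside $S$ or is disjoint from $S$. In the remaining case it says that $h_f(\mathbf y)\ge0$. Taking expectations, applying (4) and summing over $f$, we obtain

$$\mathbb E[H(\mathbf x')]-H(\mathbf x)\ \ge\ \frac{(1-2\varphi)H^*-(1+2\varphi)H(\mathbf x)}n\ \ge\ \frac{\Delta(\mathbf x)-4\varphi H^*}n.$$

Since $4\varphi\le\varepsilon$, Lemma 1 follows. $\square$

## 5 Conclusion

The guarantee for LOC-ALGO follows from a property of a single step: until the target accuracy is reached, each iteration closes at least a $1/(2n)$ fraction of the gap in expectation. For fixed $\varepsilon$ and $\delta$, a number of iterations linear in $n$ therefore suffices.

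The boundary loss is charged directly to $H(\mathbf x)$ and $H(\mathbf x^*)$, which is why no edge coloring is needed. For the same reason the proof uses only $\varphi\le\varepsilon/5$. Theorem 1 thus remains true if $\varphi$ is raised to $\varepsilon/5$ and $K$ is computed from that value.

## A Proof of Lemma 2

*Proof.* We first check that truncating the radius costs little. (The resulting inequality (5) is also Lemma 6 of [7].) By (1), we have $\ln K\le\ln a+K/a\le2K/a$, so $\rho\ln K\le\varphi K/4$. Also by (1), $\ln(C/\varphi)\le\varphi K/4$ and $K\ge2$. Therefore

$$CK^\rho(1-\varphi)^{K-1}\le\varphi\,e^{\varphi K/2}\,e^{-\varphi(K-1)}\le\varphi. \tag{5}$$

Now condition on the center $u$, and put $i=d(u,v)+1$. Then $v\in\mathcal R$ exactly when $Q\ge i$. Since $d(u,w)\le i$, the event $\{v\in\mathcal R,\ w\notin\mathcal R\}$ forces $Q=i$. By (3):

- If $i<K$, then $\Pr[Q=i]=\varphi\Pr[Q\ge i]=\varphi\Pr[v\in\mathcal R\mid u]$.
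- If $i=K$, then $\Pr[Q=i]=(1-\varphi)^{K-1}$. Such centers lie in $\mathbf B(v,K)$, so there are at most $CK^\rho$ of them.

Centers with $i>K$ contribute nothing. Averaging over $u$, and using (5) and $p_v\ge1/n$, we conclude that

$$\Pr[v\in\mathcal R,\ w\notin\mathcal R]\ \le\ \varphi p_v+\frac{CK^\rho(1-\varphi)^{K-1}}n\ \le\ \varphi p_v+\frac\varphi n\ \le\ 2\varphi p_v.\qquad\square$$
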